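\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}

\title{Fast Gibbs Sampling Does Not Give a Learnable Explicit Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether explicit densities, such as normalizing flows, can match a block
Gibbs sampler whenever that sampler is fast. Under a standard cryptographic
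assumption (SXDH), the answer is no. First, for every $\delta>0$ we construct
nearest-neighbour fields on a grid of $n$ pixels whose checkerboard Gibbs
sampler mixes in $n^{\delta}$ sweeps from every start, but whose log partition
function cannot be efficiently approximated within $n^{1-\delta}$. Second, we
deduce that on such fields every polynomial-size explicit posterior, and every
efficiently trained explicit prior, misses its target by $n^{1-\delta}$ nats.
Importance weighting, auxiliary variables and annealing do not help. The same
holds for Ising models with rapidly mixing Glauber dynamics, and for smooth
densities that satisfy a log-Sobolev inequality.
\end{abstract}

\section{Introduction}

Variational autoencoders (VAEs) \citep{kingma14} are trained with the bound
\begin{equation}
\mathcal{L}(x)=\E_{q(z|x)}\left[\log\frac{p(x|z)\,p(z)}{q(z|x)}\right]
=\log p(x)-\KL\big(q(z|x)\,\|\,p(z|x)\big).
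\label{eq:elbo}
\end{equation}
To evaluate it, the prior $p(z)$ and the approximate posterior $q(z|x)$ must be
\emph{explicit}: they are normalized by construction, and their values can be
computed. \citet{huang17} propose to learn both with flows. An inverse
autoregressive flow \citep{kingma16} fits the true posterior in reverse KL
divergence, and a Real NVP prior \citep{dinh17} fits the aggregated posterior in
forward KL divergence. For latent variables on a grid they use checkerboard
masks, and they remark that sampling then resembles block Gibbs sampling of an
Ising model.

That remark suggests the right benchmark for explicit densities. Universality
theorems \citep{huang17,teshima20,koehler21,draxler24} give no polynomial bound
on the size of a flow. None should be expected in general, because some
distributions are hard to sample by any method \citep{long10,gupta24}. The
question is whether an explicit density can keep up with a Gibbs sampler
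\emph{when the Gibbs sampler is fast}.

There are reasons to hope so. Markov transitions can be placed inside a
variational bound \citep{salimans15}, and coupling flows can follow Langevin
dynamics for log-concave targets \citep{lee21}. Sampling gives approximate
counting if it remains easy when variables are pinned \citep{jvv86}, or along an
annealing path \citep{neal01,svv09}. Gibbs states joined by a path with strong
decay of correlations are connected by quasi-local maps \citep{yin26}. However,
each of these guarantees uses a whole family of well-behaved distributions, and
not only the target.

On the negative side, \citet{lin21} separate autoregressive models from energy
based models, without requiring the latter to mix, and \citet{arnon26} study
further limits of autoregressive generation. The closest work is that of
\citet{ghio24}. Using methods of statistical physics, they find spin glass
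regimes in which Monte Carlo sampling is expected to succeed while the standard
denoising and autoregressive schemes meet a phase transition. Their analysis
concerns particular interpolation paths. We know of no earlier proof, from a
standard assumption, that a rapidly mixing spin system can defeat every explicit
density.

We make two main contributions, both under the symmetric external
Diffie--Hellman assumption (SXDH). First, rapid mixing of the Gibbs sampler does
not imply approximate counting, even for nearest-neighbour interactions on the
square grid and even within a factor $\exp(n^{1-\delta})$
(Theorem~\ref{thm:fields}). Second, no efficient variational bound is tight on
these fields, whether they serve as posteriors or as targets for the prior
(Theorem~\ref{thm:vi}). The architecture is arbitrary. Both results extend to
binary spins and to Langevin dynamics (Theorem~\ref{thm:ext}).

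Several ingredients are borrowed. We hide the dimension of a subspace as in dual
pairing vector spaces \citep{okamoto09,chen12}. We store a reversible
computation in a field and let it diffuse, as in the Brownian computers of
\citet{bennett82}, with a snake-shaped clock like that of \citet{aharonov07}.
Mixing is proved by comparison of paths \citep{diaconis93}. The main new step is
a local energy that counts a prescribed set and yet has no traps anywhere in its
state space.

\section{Sets of Hidden Size}
\label{sec:sets}

For each $\lambda$, let $G_1,G_2,G_T$ be groups of prime order
$P\in(2^{\lambda-1},2^\lambda)$, with generators $g_1,g_2$ of the first two and
a nondegenerate bilinear map $e:G_1\times G_2\to G_T$. Elements have unique
encodings. Recognizing them, multiplying them and evaluating $e$ take time
$\poly(\lambda)$. Write $[a]_i=g_i^a$, entrywise for matrices.

\textbf{Assumption (SXDH).} For $i=1,2$ and uniform $a,b,c\in\mathbf{F}_P$,
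circuits of size $\poly(\lambda)$ distinguish $([a]_i,[b]_i,[ab]_i)$ from
$([a]_i,[b]_i,[c]_i)$ with advantage only $o(1)$.

This assumption is widely used; see \citet{groth08}. Its \emph{subexponential}
form allows circuits of size $2^{\lambda^c}$ for some $c>0$.

By a \emph{walk} we mean a set $S$ of bit strings, a point $y_0\in S$, and
permutations $T_\rho$ of $S$ indexed by $\rho\in\{0,1\}^b$, such that
\begin{equation}
\Pr_\rho(T_\rho y=y')\ge\frac{1}{4|S|}\qquad\text{for all }y,y'\in S.
\label{eq:walk}
\end{equation}
A walk is presented by $y_0$ and by circuits for membership in $S$, for
$(y,\rho)\mapsto T_\rho y$, and for $(y,\rho)\mapsto T_\rho^{-1}y$.

\begin{lemma}
\label{lem:sets}
\textbf{A walk can hide the size of its set.} There are two distributions over
walks, samplable in time $\poly(\lambda)$, with $|S|=P$ under the first and
$|S|=P^2$ under the second. Their circuits differ only in hard-wired constants.
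A circuit of size $t$ that distinguishes them with advantage $\alpha$ gives a
circuit of size $t+\poly(\lambda)$ with advantage $\alpha/2-O(1/P)$ against
SXDH.
\end{lemma}

\begin{proof}
Let $\mathcal{U}(r,s)$ be the law of $([A]_1,[B]_2)$, where $(A,B)$ is uniform
among pairs of $3\times2$ matrices over $\mathbf{F}_P$ with ranks $r,s$ and
$B^\top A=0$. From $([A]_1,[B]_2)$ define
\[
S=\{[u]_1: u\in\mathbf{F}_P^3,\ B^\top u=0\},\qquad
y_0=[0]_1,\qquad T_\rho[u]_1=[u+A\rho]_1,
\]
where $\rho\in\{0,1\}^{2\lambda}$ is read as two integers. Membership is tested
by checking that $\prod_j e([u_j]_1,[B_{jl}]_2)=1$ for $l=1,2$. The maps
$T_\rho^{\pm1}$ use only group operations.

If $r+s=3$, the columns of $A$ span $\ker B^\top$, so $|S|=P^r$. Every value of
$\rho$ modulo $P$ has probability at least $1/(4P^2)$, which gives
\eqref{eq:walk}. We take the walks obtained from $\mathcal{U}(1,2)$ and
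$\mathcal{U}(2,1)$.

We compare both with $\mathcal{U}(1,1)$. Given a challenge
$([a]_1,[b]_1,[c]_1)$, the matrix
$\left(\begin{smallmatrix}1&a\\ b&c\end{smallmatrix}\right)$ has rank one if
$c=ab$. For uniform $c$ it has rank two with probability $1-1/P$. Multiply it on
both sides, in the exponent, by uniform invertible matrices. This gives $[C]_1$
with $C$ uniform among matrices of the same rank. Choose a uniform $B$ of rank
one and a $3\times2$ matrix $F$ whose columns span $\ker B^\top$. Then
$([FC]_1,[B]_2)$ has law $\mathcal{U}(\operatorname{rank}C,1)$.

Thus distinguishing $\mathcal{U}(2,1)$ from $\mathcal{U}(1,1)$ solves the
challenge in $G_1$. Exchanging the roles of $A$ and $B$, distinguishing
$\mathcal{U}(1,2)$ from $\mathcal{U}(1,1)$ solves it in $G_2$. The triangle
inequality finishes the proof.
\end{proof}

\section{Grid Fields as Rapidly Mixing Counters}
\label{sec:fields}

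A \emph{field} on a rectangle of $M$ cells, with $Q$ states per cell, has
weights
\[
\gamma_x(\sigma)=\exp\Big(\sum_{u\sim v}x_{uv}(\sigma_u,\sigma_v)\Big),\qquad
Z(x)=\sum_\sigma\gamma_x(\sigma),\qquad \pi_x=\gamma_x/Z(x).
\]
The sum in the exponent runs over adjacent cells, and single-cell terms are
absorbed into the tables $x_{uv}$. We drop $x$ when it is fixed. A \emph{sweep}
of the checkerboard Gibbs sampler resamples the black cells given the white
cells, and then the white cells given the black cells.

We measure mixing with the form
\[
\cE(f)=\sum_{\{\sigma,\sigma'\}}\min\big(\gamma(\sigma),\gamma(\sigma')\big)
\big(f(\sigma)-f(\sigma')\big)^2,
\]
summed over pairs that differ in one cell. Let $\kappa$ be the least constant
such that $\min_c\sum_\sigma\gamma(\sigma)(f(\sigma)-c)^2\le\kappa\,\cE(f)$ for
all $f$. Let $\Pi_v$ be conditional expectation given all cells except $v$. For
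a pair that differs at $v$, the function $\Pi_vf$ takes a common value $c$, and
$(f(\sigma)-f(\sigma'))^2\le2(f(\sigma)-c)^2+2(f(\sigma')-c)^2$. Hence
\begin{equation}
\Var_\pi f\le2Q\kappa\sum_v\|f-\Pi_vf\|_{L^2(\pi)}^2.
\label{eq:gap}
\end{equation}
These definitions and the next lemma apply to any positive weights on
$\{1,\dots,Q\}^M$.

\begin{lemma}
\label{lem:funnel}
\textbf{Configurations with a way downhill are harmless.} Let $N=(QM)^3$, and
let $\mathcal{G}$ be a set of configurations with two properties.
\begin{enumerate}
\item[(a)] From each $\sigma\notin\mathcal{G}$, a path of at most three
single-cell changes leads to some $\sigma^+$ with
$\gamma(\sigma^+)\ge4N\gamma(\sigma)$, and the weight along this path never
falls below $\gamma(\sigma)$.
\item[(b)] For each $f$ there is $c$ with
$\sum_{\sigma\in\mathcal{G}}\gamma(\sigma)(f(\sigma)-c)^2\le\kappa_0\,\cE(f)$.
\end{enumerate}
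Then $Z\le2\gamma(\mathcal{G})$ and $\kappa\le2\kappa_0+12N$.
\end{lemma}

\begin{proof}
For any function $g$ and any $\sigma\notin\mathcal{G}$,
\[
\gamma(\sigma)g(\sigma)^2\le\frac{\gamma(\sigma^+)g(\sigma^+)^2}{2N}
+2\gamma(\sigma)\big(g(\sigma)-g(\sigma^+)\big)^2.
\]
The last term is at most six times the contribution of the path to $\cE(g)$. At
most $N$ configurations lie within three changes of a given one, so each
endpoint and each pair is used at most $N$ times. Summing over
$\sigma\notin\mathcal{G}$ and rearranging gives
\[
\sum_{\sigma\notin\mathcal{G}}\gamma(\sigma)g(\sigma)^2\le
\sum_{\sigma\in\mathcal{G}}\gamma(\sigma)g(\sigma)^2+12N\,\cE(g).
\]
Take $g=1$ for the first claim and $g=f-c$ for the second.
\end{proof}

We now build a field that counts $S$. A typical configuration displays part of a
computation that verifies $y\in S$, takes a step of the walk, and verifies the
result. The sampler can erase and rewrite either end of this computation,
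provided that the verification at the other end stays in place. Any
inconsistency lets it erase everything and restart from $y_0$.

\begin{proposition}
\label{prop:patch}
\textbf{Every walk is counted by a rapidly mixing field.} From a walk whose
presentation has size $t$, one can construct in time $\poly(t)$ a field with
$Q=68$ states on $M=\poly(t)$ cells, with table entries $O(M\log M)$, such that
\[
8^b|S|\le Z\le8M\cdot8^b|S|\qquad\text{and}\qquad\kappa=O(M^3).
\]
The shape of the rectangle does not depend on the constants hard-wired in the
circuits.
\end{proposition}

\begin{proof}
\emph{Step 1: a machine.} A machine state consists of a tape $(y,\rho,w)$, where
$w$ is workspace, and a three-bit register. Let $\Omega$ be the set of states in
which $y\in S$ and the workspace and register are zero.

The rectangle has one column per tape bit. Number its cells $1,\dots,M$ row by
row in alternating directions, so that consecutive cells are adjacent. Each cell
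holds an instruction that acts on the register and on the tape bit of its
column. An instruction is either an injective partial map on these four bits, or
a \emph{refresh}, which keeps the register and replaces the tape bit by either
value.

A reversible gate on at most three tape bits takes two rows. The first swaps the
bits into the register and applies the gate, and the second swaps them back. A
test is the identity restricted to a subset. By computing and uncomputing as in
\citet{bennett73}, we obtain the following stages, each with $\poly(t)$ whole
rows.
\begin{itemize}
\item \textsc{Check} tests that the workspace and register are zero, computes
whether $y\in S$, tests that the answer is yes, and uncomputes. It is the
identity on $\Omega$ and is undefined elsewhere.
\item \textsc{Refresh} refreshes every bit of $\rho$ and does nothing else.
\item \textsc{Move} writes $T_\rho y$ in the workspace, erases $y$ using
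$T_\rho^{-1}$, and swaps the result into place. It permutes $\Omega$ by
$(y,\rho)\mapsto(T_\rho y,\rho)$.
\end{itemize}
The program is \textsc{Check}, \textsc{Refresh}, \textsc{Move},
\textsc{Refresh}, \textsc{Check}. Let $K$ be the number of cells in one
\textsc{Check}.

A \emph{run} is a sequence of machine states $s_0,\dots,s_M$ that obeys the
instructions. It is specified by $y\in S$ and three values of $\rho$, so there
are $8^b|S|$ runs. The \emph{default run} has $y=y_0$ and all three values zero.
By \eqref{eq:walk}, a uniform run satisfies
\begin{equation}
\Pr(s_0=\omega,\ s_M=\omega')\ge\frac1{4|\Omega|^2}
\qquad\text{for all }\omega,\omega'\in\Omega.
\label{eq:ends}
\end{equation}

The \emph{tile} of a cell records the input and output of its instruction, so
there are at most 32 tiles per cell. Tiles \emph{match} if consecutive cells
agree on the register passed between them, and vertically adjacent cells agree
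on the tape bit passed between them. We will use the following fact.
\begin{quote}
$(*)$ Let $I$ be an initial or final segment of at least $K$ cells. A matching
assignment of tiles on $I$ is the restriction of exactly $2^j$ runs, where $j$
is the number of refresh cells outside $I$.
\end{quote}
Indeed, $I$ contains a whole row, so its tiles determine a sequence of machine
states. It also contains a whole \textsc{Check}, so this sequence lies in
$\Omega$ at both ends of that stage. Every stage can be traversed forwards or
backwards from any state of $\Omega$, and leads to $\Omega$ again. The sequence
therefore extends in two ways at each refresh cell outside $I$, and in exactly
one way at every other cell.

\emph{Step 2: the field.} The 68 states are $(\sL,j)$ and $(\sR,j)$ for
$1\le j\le32$, together with $\sD$, $\bot$, $\top$ and $\sE$. The states
$(\sL,j)$ and $(\sR,j)$ display tile number $j$. The state $\sD$ displays the
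tile of the default run. The \emph{blanks} $\bot,\top$ and the error state $\sE$
display nothing. Each of the following is a \emph{fault}:
\begin{itemize}
\item a tile number that the cell's instruction does not have, a $\bot$ among
the first $K$ cells, or a $\top$ among the last $K$ cells;
\item two consecutive cells, neither in state $\sE$, whose letters are not one of
\[
\sL\sL,\quad\sL\bot,\quad\bot\bot,\quad\sL\sR,\quad\sR\sR,\quad
\top\top,\quad\top\sR,\quad\sD\sD,\quad\sD\sR;
\]
\item two adjacent cells that display tiles which do not match.
\end{itemize}
No fault involves a cell in state $\sE$. Put $\sigma_0=\sD$, and for $0\le i<M$
define the \emph{wall cost}
\[
W_i(\sigma)=\begin{cases}
M-i&\text{if }\sigma_i=\sE,\ \sigma_{i+1}\ne\sE,\\
M+i&\text{if }\sigma_i\notin\{\sD,\sE\},\ \sigma_{i+1}=\sE,\\
M-i&\text{if }\sigma_i=\sD,\ \sigma_{i+1}=\sE,\\
0&\text{otherwise.}
\end{cases}
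\]
With $N=(68M)^3$ and $\theta=1/(8N)$, set
\[
H=4M\cdot\#\{\text{faults}\}+\sum_iW_i,\qquad
\gamma=2^{\#\{\text{blank refresh cells}\}}\,\theta^{H}.
\]
Every term involves one cell or two adjacent cells, and contributes
$O(M\log M)$ to $\log\gamma$. Let $\mathcal{G}=\{H=0\}$. The first $\sE$ in a
configuration always incurs a wall cost, so $\mathcal{G}$ consists of the
configurations with no fault and no $\sE$.

\emph{Step 3: there are no traps.} If $H(\sigma)>0$, one change lowers $H$ by at
least one. Use the first case that applies.
\begin{enumerate}
\item There is a fault. Set one of its cells to $\sE$. This removes a fault,
creates none, and adds wall costs of at most $3M$.
\item Some $\sigma_i=\sE$ is followed by $\sigma_{i+1}\ne\sE$. Set
$\sigma_{i+1}=\sE$. The cost $M-i$ disappears, and a cost of at most $M-i-1$
appears.
\item The cells in state $\sE$ are exactly $i+1,\dots,M$, and $\sigma_i\ne\sD$.
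Then $i\ge1$. Set $\sigma_i=\sE$. The cost $M+i$ is replaced by at most $M+i-1$.
\item The cells in state $\sE$ are exactly $i+1,\dots,M$, and $\sigma_i=\sD$.
There is no fault, so cells $1,\dots,i$ are all in state $\sD$. Set
$\sigma_{i+1}=\sD$. Default tiles match, so no fault appears, and the cost $M-i$
becomes $M-i-1$.
\end{enumerate}
The change multiplies $\gamma$ by at least $1/(2\theta)=4N$. This is condition
(a) of Lemma~\ref{lem:funnel}.

\emph{Step 4: the ground configurations.} The letters of a configuration in
$\mathcal{G}$ form one of the \emph{patterns}
\[
\sL^i\bot^{M-i}\ \ (i\ge K),\qquad \sL^i\sR^{M-i},\qquad
\top^i\sR^{M-i}\ \ (i\le M-K),\qquad \sD^i\sR^{M-i}.
\]
There are at most $4M$ patterns. Joining consecutive values of $i$ arranges them
in a tree with three branches at $\sR^M$, in which neighbours differ in one
cell.

For a pattern $\tau$ and a run $r$, let $\sigma(\tau,r)$ be the configuration
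with pattern $\tau$ that displays the tiles of $r$. It is defined unless $\tau$
has a $\sD$ where the tile of $r$ differs from the default. Sums over $r$ below
are restricted to the runs for which it is defined. By $(*)$, every
$\sigma\in\mathcal{G}$ with pattern $\tau$ satisfies
\begin{equation}
\gamma(\sigma)=\#\{r:\sigma(\tau,r)=\sigma\}.
\label{eq:count}
\end{equation}
Hence $8^b|S|\le\gamma(\mathcal{G})\le4M\cdot8^b|S|$.

Let $\tau_0=\sL^K\bot^{M-K}$ and $\tau_1=\top^{M-K}\sR^K$. For any $\tau$,
follow the tree from $\tau$ to $\tau_0$ with $r$ fixed. No $\sD$ is added, so
all configurations on the way are defined. By \eqref{eq:count}, a pair
$\{\sigma,\sigma'\}$ is crossed by at most
$\min(\gamma(\sigma),\gamma(\sigma'))$ runs. The Cauchy--Schwarz inequality
gives
\begin{equation}
\sum_r\big(f(\sigma(\tau,r))-f(\sigma(\tau_0,r))\big)^2\le4M\,\cE(f).
\label{eq:path}
\end{equation}

Now $f(\sigma(\tau_0,r))=f_0(s_0)$ depends only on the first state of $r$, and
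$f(\sigma(\tau_1,r))=f_1(s_M)$ only on the last. Let $c$ be the mean of $f_1$ on
$\Omega$, and let $\omega,\omega'$ be independent and uniform in $\Omega$. By
Jensen's inequality and \eqref{eq:ends},
\[
\E_r(f_0(s_0)-c)^2\le\E(f_0(\omega)-f_1(\omega'))^2
\le4\,\E_r(f_0(s_0)-f_1(s_M))^2.
\]
With \eqref{eq:path} for $\tau=\tau_1$, this gives
$\sum_r(f_0(s_0)-c)^2\le16M\cE(f)$. Using \eqref{eq:path} again,
$\sum_r(f(\sigma(\tau,r))-c)^2\le40M\cE(f)$ for every $\tau$. Summing over
patterns and using \eqref{eq:count} proves condition (b) with
$\kappa_0=160M^2$. Lemma~\ref{lem:funnel} gives both claims.
\end{proof}

\begin{theorem}
\label{thm:fields}
\textbf{Rapid mixing with a hidden partition function.} There is a constant $C$
with the following property. For all large $\lambda$ and every square
$n\ge\lambda^C$, there are distributions $\cD_0,\cD_1$ over 68-state fields on
the $\sqrt n\times\sqrt n$ grid, samplable in time $\poly(n)$, such that:
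\begin{enumerate}
\item[(i)] For every field in either support, every start and every
$0<\eta<1$, the checkerboard Gibbs sampler is within total variation $\eta$ of
$\pi_x$ after $\lambda^C\log(n/\eta)$ sweeps.
\item[(ii)] With $\Delta=n/\lambda^C$, there is a number $\zeta$ such that
$\log Z\le\zeta$ on the support of $\cD_0$ and $\log Z\ge\zeta+\Delta$ on the
support of $\cD_1$.
\item[(iii)] A circuit of size $t$ that distinguishes $\cD_0$ from $\cD_1$ with
advantage $\alpha$ gives a circuit of size $t+\poly(n)$ with advantage
$\alpha/2-O(2^{-\lambda})$ against SXDH.
\end{enumerate}
\end{theorem}

\begin{proof}
Draw a walk from the first or second distribution of Lemma~\ref{lem:sets} and
apply Proposition~\ref{prop:patch}, so that $M=\poly(\lambda)$. Place
$k=\lfloor\sqrt n/M\rfloor^2\ge n/(4M^2)$ disjoint copies of the resulting field
on the grid, and set all other tables to zero. Part (iii) follows from
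Lemma~\ref{lem:sets}. The values of $\log Z$ in the two cases differ by at least
$k\log(P/8M)\ge k$, which gives (ii).

For (i), consider one copy. Let $\Pi_\bullet$ and $\Pi_\circ$ be the orthogonal
projections in $L^2(\pi)$ that average over the black and white cells. Suppose
that $f=\Pi_\bullet f$ has mean zero. The black terms in \eqref{eq:gap} vanish,
and each white term is at most $\|f-\Pi_\circ f\|^2$. With
$L=2Q\kappa M=O(M^4)$,
\[
\|\Pi_\circ f\|^2=\|f\|^2-\|f-\Pi_\circ f\|^2\le(1-1/L)\|f\|^2.
\]
The same holds with the colours exchanged. The density of the chain relative to
$\pi$ evolves by these projections. After $t\ge1$ sweeps, the total variation
distance is therefore at most $\pi_{\min}^{-1/2}e^{-t/2L}$. Since $H=O(M^2)$, we
have $\log(1/\pi_{\min})=O(M^2\log M)$. The copies evolve independently and the
remaining cells mix in one sweep, so accuracy $\eta/k$ for each copy suffices.
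\end{proof}

\section{Limits of Explicit Priors and Posteriors}
\label{sec:vi}

These fields are the posteriors of one simple VAE with continuous latent
variables. Let $z\sim\mathcal{N}(0,I_n)$. Divide the line into 68 intervals of
equal Gaussian mass, and let $\sigma(z)$ record the interval of each coordinate.
Let $\mu(z)$ list, for each edge of the grid, the one-hot code of the two states
at its ends, and put $p(x|z)=\mathcal{N}(x;\mu(z),I)$. As $\|\mu(z)\|$ is
constant, $p(x,z)$ is an explicit function of $x$ times
\[
\gamma_x(z):=68^n\,\mathcal{N}(z;0,I)\,\gamma_x(\sigma(z)).
\]
This has integral $Z(x)$, and we write $\pi_x(z)=\gamma_x(z)/Z(x)=p(z|x)$. After
one sweep, the Gibbs sampler for $z$ has the correct conditional law given
$\sigma(z)$, so Theorem~\ref{thm:fields}(i) applies to it.

We consider two classes of methods.
\begin{itemize}
\item A \emph{posterior bound} takes $x$ and returns a random number $\ell$ with
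$\E e^{\ell}\le Z(x)$ for every $x$. Its gap is $\log Z(x)-\E\ell$. Every
explicit encoder gives one, by $\ell=\log\gamma_x(z)-\log q(z|x)$ with
$z\sim q(\cdot|x)$, and the gap is then that of \eqref{eq:elbo}. Other examples
are importance weighting \citep{burda16}, auxiliary-variable bounds
\citep{salimans15} and annealed importance sampling \citep{neal01}.
\item A \emph{prior learner} takes $x$ and samples from $\pi_x$, and chooses a
probability density $r$. On any further point $z$ it returns $\ell$ with
$\E[e^\ell\mid r,z]\le r(z)$. Its gap is $\E[\log\pi_x(z)-\ell]$ for a fresh
$z\sim\pi_x$. For a flow or an autoregressive model, $\ell=\log r(z)$ and the
gap is $\E\,\KL(\pi_x\|r)$. For a hierarchical or diffusion prior, $\ell$ is a
sample of its full variational bound.
\end{itemize}
A method is \emph{efficient} if a randomized circuit of size $\poly(n)$ produces
$\ell$. The circuit may contain arbitrary pretrained weights. A rounding error
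of one nat, or a failure probability of $o(1)$, does not affect the argument.

\begin{theorem}
\label{thm:vi}
\textbf{No efficient explicit density matches the Gibbs sampler.} Assume SXDH
and fix $0<\delta<1$. For large square $n$ there are efficiently samplable
distributions $\cD_0,\cD_1$ over grid fields, all of which mix to total
variation $1/n$ in $n^\delta$ sweeps from every start, such that:
\begin{enumerate}
\item[(a)] Every efficient posterior bound has mean gap at least $n^{1-\delta}$
on $x\sim\cD_1$.
\item[(b)] Every efficient prior learner has mean gap at least $n^{1-\delta}$ on
$x\sim\cD_0$.
\item[(c)] No circuit of size $\poly(n)$ estimates $\log Z(x)$ within
$n^{1-\delta}$ with probability $2/3$ under both distributions.
\end{enumerate}
Under subexponential SXDH, the same holds with $(\log n)^{O(1)}$ sweeps, and
with $n/(\log n)^{O(1)}$ in place of $n^{1-\delta}$.
\end{theorem}

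\begin{proof}
Apply Theorem~\ref{thm:fields} with $\lambda=\lfloor n^{\delta/2C}\rfloor$. In
the subexponential case, take $\lambda=\lceil(\log n)^{2/c}\rceil$. Then the
mixing time is as claimed, and every test of size $\poly(n)$ has the same
acceptance probability under $\cD_0$ and $\cD_1$ up to $o(1)$. It suffices to
prove each bound with $\Delta/3$. Part (c) follows by comparing the estimate
with $\zeta+\Delta/2$.

For (a), we use Markov's inequality as in \citet{grosse15}. Under $\cD_0$,
\[
\Pr(\ell>\zeta+\Delta/4)\le e^{-\Delta/4}.
\]
This event can be tested efficiently, so it has probability $o(1)$ under $\cD_1$
too. There $\log Z\ge\zeta+\Delta$, so $Y=\log Z(x)-\ell$ is at least
$3\Delta/4$ with probability $1-o(1)$.

For (b), put $T=\log\gamma_x(z)-\ell$. For every $x$,
\[
\E e^{-T}\le\E\int\pi_x(z)\,\frac{r(z)}{\gamma_x(z)}\,dz=\frac1{Z(x)}.
\]
Hence $\Pr(T<\zeta+3\Delta/4)\le e^{-\Delta/4}$ under $\cD_1$. This event can
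also be tested efficiently, because the Gibbs sampler supplies $z$ and the
training samples with total error $o(1)$. So it has probability $o(1)$ under
$\cD_0$, where $Y=T-\log Z(x)$ is then at least $3\Delta/4$ with probability
$1-o(1)$.

In both cases the mean gap is $\E Y$, and $\E\max(-Y,0)\le\E e^{-Y}\le1$.
Therefore $\E Y\ge(1-o(1))\,3\Delta/4-1\ge\Delta/3$.
\end{proof}

For an explicit encoder, $Y=\log(q(z|x)/\pi_x(z))$. The event
$Y\ge3\Delta/4$ thus has posterior probability at most $e^{-3\Delta/4}$, so the
mean total variation distance between $q(\cdot|x)$ and the posterior tends to
one. The samples are wrong as well as the bound. Knowing the value of $\log Z$
on $\cD_1$ in advance does not help: the encoder is normalized on every input,
including those from $\cD_0$, which it cannot tell apart from its data.

\section{Ising Models and Smooth Densities}
\label{sec:ext}

Neither the 68 states nor the discontinuities in $z$ are essential. By an Ising
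model we mean weights $e^{-H}$ on $\{0,1\}^m$ with $H$ quadratic, so external
fields are allowed.

\begin{proposition}
\label{prop:ising}
\textbf{Reduction to binary spins.} From the field of
Proposition~\ref{prop:patch} one can efficiently construct an Ising model with
coefficients $\poly(M)$, partition function in $[Z,2Z]$, and constant
$\kappa'=\poly(M)$. It has $O(1)$ spins per cell, and spins interact only if
their cells are at distance at most two.
\end{proposition}

\begin{proof}
Let $J$ bound the entries of the tables $x_{uv}$. For an assignment $c$ to the
neighbours of a cell $v$, put $h_c(s)=-\sum_{u\sim v}x_{uv}(c_u,s)$. Give $v$ a
\emph{state spin} $b_{v,s}$ for each state $s$, and a \emph{move spin} $b_\xi$
for each $\xi=(v,c,\{s,s'\})$ with $s\ne s'$. This move spin is \emph{linked} to
$b_{v,s}$ and $b_{v,s'}$. Two distinct spins \emph{conflict} in any of three
cases:
\begin{itemize}
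\item they belong to the same cell and are not linked;
\item they are move spins of cells at distance at most two;
\item one is a move spin, and the other is a state spin of a neighbouring cell
that disagrees with its assignment $c$.
\end{itemize}
Let $m$ be the number of spins, $N=(2m)^3$ and $\beta=\log 4N$. Let $a_v$ count
the active spins at $v$, and let $a'_v$ count the active linked pairs there.
Define the quadratic energy
\begin{align*}
H={}&C_2\cdot\#\{\text{active conflicting pairs}\}+C_1\sum_v(1-a_v+a_v')
-\sum_{u\sim v}\sum_{s,t}x_{uv}(s,t)\,b_{u,s}b_{v,t}\\
&+\sum_\xi b_\xi\Big(\beta+\max\big(h_c(s),h_c(s')\big)
-h_c(s)\,b_{v,s}-h_c(s')\,b_{v,s'}\Big).
\end{align*}
Here $C_1=4J+\beta$, and $C_2$ is a large constant multiple of $C_1$. Let
$\mathcal{G}$ contain the configurations with one active state spin per cell and
no active move spin. On $\mathcal{G}$, the weights $e^{-H}$ are those of the
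original field.

We check condition (a) of Lemma~\ref{lem:funnel}. If there is a conflict, switch
off one of its spins. Each spin occurs in $O(1)$ terms, so $H$ drops by at least
$\beta$. Without conflicts, the active set at each cell is $\emptyset$, $\{s\}$,
$\{\xi\}$ or a linked pair $\{\xi,s\}$, and only $\emptyset$ pays $C_1$.

If some cell is empty, at most one of its neighbours has an active move spin.
Switch on the state that this move prescribes, or any state if there is no such
move. No conflict appears, and $H$ drops by at least $C_1-4J=\beta$.

Otherwise some move $\xi=(v,c,\{s,s'\})$ is active, and the neighbours of $v$
display exactly $c$. The spins at $v$ then contribute
$\beta+\max(h_c(s),h_c(s'))$ in each of the cases $\{\xi\}$, $\{\xi,s\}$ and
$\{\xi,s'\}$. Switch on $s$ if no state spin is active at $v$, and then switch
off $\xi$. The first change leaves $H$ fixed, and the second lowers it by at
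least $\beta$.

For condition (b), simulate a change from $\sigma$ to $\sigma'$ in the original
field by
\[
\{s\}\to\{s,\xi\}\to\{\xi\}\to\{\xi,s'\}\to\{s'\}.
\]
All weights on this path are at least
$e^{-\beta}\min(\gamma(\sigma),\gamma(\sigma'))$, and different changes use
different pairs. So (b) holds with $\kappa_0=4e^\beta\kappa$, and
Lemma~\ref{lem:funnel} completes the proof.
\end{proof}

Now extend this energy $H$ multilinearly to $[0,1]^m$, and put
$\varepsilon=1/(8m)$. Let $\phi$ be a nondecreasing $C^2$ piecewise polynomial
that equals $0$ below $-\varepsilon$ and $1$ above $\varepsilon$, with
$\phi'=O(m)$ and $\phi''=O(m^2)$. Define
\[
\nu(dz)\propto\exp\big(-H(\phi(z_1),\dots,\phi(z_m))\big)\,\mathcal{N}(dz;0,I).
\]

\begin{proposition}
\label{prop:smooth}
\textbf{Reduction to a smooth density.} The Hessian of the log density of $\nu$
has norm $\poly(M)$, and
$\Ent_\nu(f^2)\le\poly(M)\,\E_\nu\|\nabla f\|^2$. The normalizing constant of
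$\nu$ is between $1$ and $4/3$ times $Z'\,\mathcal{N}([\varepsilon,\infty))^m$,
where $Z'$ is the Ising partition function.
\end{proposition}

\begin{proof}
The Hessian bound follows from the chain rule. Given the other coordinates,
$z_v$ has density proportional to $e^{-h\phi(t)-t^2/2}$ for some $h$. By
reflection we may assume $h\ge0$. The factor $e^{-h\phi}$ is then nonincreasing,
and it equals one below $-\varepsilon$. This has two consequences. First,
$|z_v|<\varepsilon$ has conditional probability at most $2\varepsilon$. Second,
the mass beyond any point $t$, on the side away from $-\varepsilon$, is at most
twice the density at $t$. For $g$ with $g(-\varepsilon)=0$, integration by parts
now gives $\E g^2\le4\E|gg'|$, and so $\E g^2\le16\,\E g'^2$. Hence
\[
D(f):=\sum_v\|f-\Pi_vf\|_{L^2(\nu)}^2\le16\,\E_\nu\|\nabla f\|^2.
\]

Let $F$ be the event that all $|z_v|\ge\varepsilon$. Then $\nu(F)\ge3/4$, which
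gives the claim about the normalizing constant. Given $F$, the signs follow the
Ising model, and the magnitudes are independent of the signs and of each other.
Let $g=f-\E_\nu[f\mid F]$. Apply tensorization of variance, and
\eqref{eq:gap} for the signs. Each resulting conditional variance is at most the
mean squared distance from $\Pi_vf$, which does not depend on $z_v$. Thus
$\E_\nu[g^2;F]\le(4\kappa'+1)D(f)$. Also,
\[
\E_\nu\big[g^2;|z_v|<\varepsilon\big]\le2\|f-\Pi_vf\|^2+4\varepsilon\,\E_\nu g^2.
\]
Summing over $v$ and using $4\varepsilon m=1/2$, we obtain
\[
\Var_\nu f\le\E_\nu g^2\le2(4\kappa'+3)D(f)\le\poly(M)\,\E_\nu\|\nabla f\|^2.
\]

We finish with a standard perturbation argument \citep{aida94}. Write
$d\nu=e^{-U}d\mathcal{N}$, where $|U|$ and $\|\nabla U\|$ are at most
$B=\poly(M)$. The Gaussian inequality $\Ent(u^2)\le2\E\|\nabla u\|^2$, applied
to $u=fe^{-U/2}$, gives
\[
\Ent_\nu(f^2)\le4\,\E_\nu\|\nabla f\|^2+(B^2+B)\,\E_\nu f^2.
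\]
Apply this to $f-\E_\nu f$. The variance bound and Rothaus's inequality
$\Ent(f^2)\le\Ent((f-\E f)^2)+2\Var f$ \citep[Chapter~5]{bgl14} give the result.
\end{proof}

\begin{theorem}
\label{thm:ext}
\textbf{The separation holds for Glauber and Langevin dynamics.} Assume SXDH and
fix $0<\delta<1$. Conclusions (a)--(c) of Theorem~\ref{thm:vi} also hold for
distributions supported on either of the following classes.
\begin{enumerate}
\item Ising models on the $\sqrt n\times\sqrt n$ grid, with interactions of
bounded range, whose Glauber dynamics mixes to total variation $1/n$ in time
$n^\delta$ from every start. Each spin is updated at rate one.
\item Densities proportional to $e^{-V}$ on $\mathbf{R}^n$, with $V$ and
$\nabla V$ efficiently computable, for which $\sup\|\nabla^2V\|$ and the
log-Sobolev constant are at most $n^\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the proof of Theorem~\ref{thm:fields}, use $n/\poly(\lambda)$ independent
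copies of the model from Proposition~\ref{prop:ising} or~\ref{prop:smooth}. In
the first case, place the spins of each cell in a square of constant size.
Unused coordinates are uniform bits or standard Gaussians. The normalizing
constants of one copy under $\cD_0$ and $\cD_1$ still differ by a factor of at
least $P/(22M)$, so (ii) and (iii) persist with a larger $C$.

For an Ising copy, \eqref{eq:gap} gives spectral gap at least $1/(4\kappa')$,
and $\log(1/\pi_{\min})=\poly(\lambda)$. The mixing bound follows as before. For
the smooth model the Hessian is block diagonal, and the log-Sobolev inequality
tensorizes. A smooth density with these bounds is sampled to KL divergence
$\eta$ by $\poly(n,1/\eta)$ steps of the unadjusted Langevin algorithm, from any
start at KL divergence $\poly(n)$ \citep{vempala19}. The standard Gaussian is
such a start.

The proof of Theorem~\ref{thm:vi} used only (ii), (iii), and the ability to
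evaluate $\gamma_x$ and sample $\pi_x$. It applies unchanged.
\end{proof}

\section{Discussion and Future Work}

A checkerboard flow and a block Gibbs sampler update the same pixels in the same
order, but the flow must also report the probability of what it produces. We
have shown that this requirement can be the only obstacle to efficient
inference. \citet{huang17} suggest that the forward KL divergence makes priors
easier to train than posteriors. In the worst case, both directions fail on
targets that a Gibbs sampler handles quickly.

Some computational assumption is needed, since approximate counting is easy if
$\mathrm{P}=\mathrm{NP}$ \citep{stockmeyer83}. NP-hardness is also unlikely. The
quantity $\log Z$ is the entropy of $\pi$ plus $\E_\pi\log\gamma$, and
approximating the entropy of a samplable distribution has statistical
zero-knowledge proofs \citep{gsv99}. SXDH fails against quantum computers, so it
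would be useful to obtain Lemma~\ref{lem:sets} from other assumptions.

Three questions remain open. First, our couplings are inhomogeneous and grow
with $\lambda$, and we do not know whether bounded couplings suffice. For a
fixed translation-invariant interaction in two dimensions, weak spatial mixing
implies strong spatial mixing on squares \citep{mos94}, which suggests that the
answer there is different. Second, the data in Theorem~\ref{thm:vi}(a) are not
drawn from the VAE itself, and a well-specified example would be of interest.
Third, we rule out amortized encoders and efficient training, but not the
existence of a small flow for one fixed field.

\end{document}
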